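# A SHORT FINITENESS PROOF FOR THE NETWORK SIMPLEX METHOD FOR MAXIMUM BALANCED FLOWS, WITH A CORRECTED TIE RULE

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof that Cui's network simplex method, started from a strongly feasible basis structure, finds a maximum balanced flow in finitely many steps. The data are arbitrary nonnegative reals, and any eligible arc may enter the basis. We require that a tie between a pivot and a breakpoint of an arc's upper bound be settled by the lexicographic rule that settles ties between pivots. Some such correction is necessary: with the test as originally printed, the method can cycle on a network with 14 vertices.

## 1. Introduction

In a balanced flow, the share of the total flow that each arc may carry is limited in advance. The problem of maximizing the value of such a flow goes back to M. Minoux [9]. W. Cui [2] gave a network simplex method for it, called SSA, in which the flow value is raised as a parameter. His main theorem asserts that SSA is finite. The argument extends the strongly feasible bases of W. H. Cunningham [3]. It follows the flow coefficients and subtree vectors around the pivot cycle and compares them case by case, according to the orientation of each arc and the bound that it meets.

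The tools for shortening such an argument are well known. Lexicographic rules correspond to perturbations of the right-hand side, as shown by A. Charnes [1] and by G. B. Dantzig, A. Orden and P. Wolfe [7]. For their connection with strongly feasible bases see [3] and J. B. Orlin [10]. The closest earlier work is that of T. L. Magnanti and J. B. Orlin [8], who derive anti-cycling rules from parametric programming, including dual rules that leave the entering variable free (see also [6]). A perturbation is customarily used to show that the blocking variable is unique and that each pivot makes strict progress.

Our proof needs neither of these facts, nor any pivot formula. From the earlier work we take the perturbation and the standard observation that the parameter never decreases (Lemma 4.1). We then note that the perturbed parameter determines the directed cut on which the pivot is made. While that cut stays the same, each pivot uses up one eligible arc, and finiteness follows. No result of [2] is assumed.

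One line of SSA has to be corrected. When a tree arc meets a bound just as the upper bound of a saturated nonbasic arc has a breakpoint, [2] always treats the breakpoint first. This can destroy strong feasibility, whose preservation is checked in [2] only for pivots. We let the lexicographic order decide this tie as well, and prove the theorem for the resulting algorithm in Section 4. In Section 5 we show that the theorem is false for the printed test. That section is not needed for the proof.

## 2. The Maximum Balanced Flow Problem

Let $G=(V,A)$ be a connected directed graph with $V=\{v_1,\dots,v_n\}$, where $s=v_1$ is the source and $t=v_n\ne s$ is the sink. Let $c,\alpha,\beta:A\to R_+$ be given. A function $\varphi:A\to R$ has *value* $z$ if its net outflow is $z$ at $s$, $-z$ at $t$, and zero elsewhere. Such a function is a *balanced flow* if each arc $a$ satisfies the three constraints

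$$\varphi(a)\ge 0,\qquad \varphi(a)\le c(a),\qquad \varphi(a)\le\alpha(a)z+\beta(a). \tag{2.1}$$

We seek a balanced flow of largest value. For $S\subseteq V$, the sets of arcs leaving and entering $S$ are written $\Delta^+(S)$ and $\Delta^-(S)$.

## 3. Algorithm for the Maximum Balanced Flow Problem

### 3.1 Basis structure

A *basis structure* is a partition $B=(T,L,U_c,U_\alpha)$ of $A$ in which $T$ is a spanning tree. Put $U=U_c\cup U_\alpha$. A function on $A$ is uniquely determined by its net outflows and its values outside a spanning tree. Let $\varphi_B(\cdot,z)$ be the function of value $z$ that equals $0$ on $L$, $c$ on $U_c$, and $\alpha z+\beta$ on $U_\alpha$. It is affine in $z$.

For $a\in T$, let $X(T,a)$ be the vertex set of the component of $T-a$ that misses $t$, and let $x(T,a)$ be its incidence vector on $v_1,\dots,v_{n-1}$. If $a$ leaves $X(T,a)$, it is directed *toward* $t$ and we put $\lambda_T(a)=1$. Otherwise it is directed *away from* $t$ and $\lambda_T(a)=-1$.

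Consider one of the constraints (2.1) of an arc $a$. Call it *falling*, *rising* or *constant* according to the behavior of its slack under $\varphi_B$ as $z$ increases. Write $\varphi_B(a,z)$ minus the right-hand side of the constraint as $\Delta\eta\,z+\Delta\xi$. If $\Delta\eta\neq0$, the *key* of the constraint is the $n$-vector

$$(\pi_0,\pi_1,\dots,\pi_{n-1})=\begin{cases}\bigl(-\Delta\xi/\Delta\eta,\ \lambda_T(a)\,x(T,a)/\Delta\eta\bigr)&\text{if } a\in T,\\[2pt] \bigl(-\Delta\xi/\Delta\eta,\ 0\bigr)&\text{if } a\notin T.\end{cases}\tag{3.1}$$

For tree arcs these are the vectors (4.6) and (4.7) of [2].

Some arc has a nonconstant flow, so some constraint is falling. Let $\pi(B)$ be the lexicographically least key of a falling constraint. Outside $T$, only the constraint $\varphi(a)\le c(a)$ of an arc $a\in U_\alpha$ can be falling.

### 3.2 Algorithm

Algorithm SSA, with the corrected tie rule, is as follows.

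**Step 0:** Start from a strongly feasible basis structure $B$ (defined in Section 4).

**Step 1:** Choose a falling constraint with key $\pi(B)$. Let $a_q$ be its arc, and let $z^*$ be the first component of $\pi(B)$. Go to Step 2 if $a_q\notin T$, and to Step 3 if $a_q\in T$.

**Step 2:** Move $a_q$ from $U_\alpha$ to $U_c$ and return to Step 1.

**Step 3:** Let $S$ be the vertex set of the component of $T-a_q$ that contains the tail of $a_q$ if the chosen constraint is an upper bound, and the head of $a_q$ if it is the lower bound. Put

$$E_q=(L\cap\Delta^+(S))\cup(U\cap\Delta^-(S)). \tag{3.2}$$

If $E_q=\emptyset$, go to Step 4. Otherwise move any $a_e\in E_q$ into $T$, move $a_q$ to $L$, $U_c$ or $U_\alpha$ according to the chosen constraint, and return to Step 1.

**Step 4:** Output $\varphi_B(\cdot,z^*)$ and stop.

The set (3.2) is that of [2, (3.18), (3.19)], and the update formulas in [2] merely compute $\varphi_B$. We have made two conventions explicit: simultaneous breakpoints are treated one at a time, and keys decide between two bounds of the same arc.

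The correction is in Step 1. Let $\bar z(T)$ and $z^\alpha$ be the least first components of the keys of falling constraints in $T$ and outside $T$, respectively. The *printed test* of [2] goes to Step 2 whenever $\bar z(T)\ge z^\alpha$, and otherwise pivots on the tree arc of least key. It differs from Step 1 only when $\bar z(T)=z^\alpha$ and $\pi(B)$ has a negative component after the first. Our results therefore also cover every run of the printed algorithm in which this does not occur.

**Theorem 3.1.** If $E_q=\emptyset$ in Step 3, then no balanced flow has value greater than $z^*$.

**Proof:** Suppose that $f$ is a balanced flow of value $z>z^*$. Apart from $a_q$, all arcs of $\Delta^+(S)$ are in $U$ and all arcs of $\Delta^-(S)$ are in $L$. Hence $f\le\varphi_B(\cdot,z)$ on $\Delta^+(S)-a_q$, and $f\ge\varphi_B(\cdot,z)$ on $\Delta^-(S)-a_q$. The corresponding inequality for $a_q$ holds strictly, because $\varphi_B(\cdot,z)$ violates the chosen constraint when $z>z^*$. Thus $f$ has a smaller net outflow from $S$ than $\varphi_B(\cdot,z)$. This is impossible, since both have value $z$. □

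## 4. Strongly Feasible Bases

A basis structure $B$ is *strongly feasible* if it satisfies the following conditions.

(i) $\pi(B)$ is lexicographically greater than the zero vector and than the key of every rising constraint.

(ii) Every constant constraint has nonnegative slack. A tree arc that lies identically at its lower bound is directed away from $t$, and one that lies identically at an upper bound is directed toward $t$.

For $U=\emptyset$, as in Step 0 of [2], this is Cui's definition. We also allow $U\ne\emptyset$, in which case the breakpoints of the arcs of $U$ take part in (i) as they do in Step 1. The conditions will be used only for the initial structure.

For a key $\pi$ put $\langle\pi\rangle=\pi_0+\pi_1\varepsilon+\dots+\pi_{n-1}\varepsilon^{n-1}$. There are finitely many basis structures, and hence finitely many keys. Take $\varepsilon>0$ so small that $\langle\cdot\rangle$ is strictly increasing on the keys and the zero vector, ordered lexicographically. Require also that $\varepsilon+\dots+\varepsilon^{n-1}$ be less than every positive constant slack of the initial structure.

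Now let each vertex $v_i\ne t$ absorb an additional amount $\varepsilon^i$, supplied by $t$. Let $\psi_B(\cdot,z)$ be the function with these modified net outflows that agrees with $\varphi_B(\cdot,z)$ outside $T$. Then

$$\psi_B(a,z)=\varphi_B(a,z)-\lambda_T(a)\sum_{v_i\in X(T,a)}\varepsilon^i\qquad(a\in T). \tag{4.1}$$

The slopes of the slacks are unchanged. By (3.1), *a constraint with key $\pi$ is tight for $\psi_B$ exactly at $z=\langle\pi\rangle$.*

**Lemma 4.1.** Throughout a run of SSA, $\psi_B(\cdot,z)$ satisfies (2.1) at $z=\langle\pi(B)\rangle$, and $\pi(B)$ never decreases.

**Proof:** Put $\zeta=\langle\pi(B)\rangle$. For the initial structure, the falling constraints hold at $\zeta$ by the minimality of $\pi(B)$, the rising ones by (i), and the constant ones by (ii), (4.1) and the choice of $\varepsilon$.

Suppose that $\psi_B$ satisfies (2.1) at $\zeta$, and let $B'$ be the next structure, obtained by Step 2 or Step 3. The only new value prescribed by $B'$ is that $a_q$ lies at the chosen bound. The function $\psi_B(\cdot,\zeta)$ already has this value, so uniqueness gives $\psi_{B'}(\cdot,\zeta)=\psi_B(\cdot,\zeta)$. Thus all slacks of $\psi_{B'}$ are nonnegative at $\zeta$. As $z$ increases they remain so until the first falling slack vanishes, which happens at $\langle\pi(B')\rangle\ge\zeta$. □

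**Theorem 4.1.** For every strongly feasible initial structure and every choice of entering arcs, algorithm SSA as stated in Section 3.2 stops after finitely many steps with a maximum balanced flow.

**Proof:** Suppose that a run is infinite. There are finitely many keys, so by Lemma 4.1 $\pi(B)$ is eventually equal to a fixed vector $(\pi_0,y)$.

If $y=0$, then every later iteration uses Step 2 and reduces $|U_\alpha|$, which is impossible.

If $y\ne0$, then every later iteration uses Step 3, and always with the same $S$. Indeed, by (3.1) the support of $y$ is $X=X(T,a_q)$. A falling upper bound has $\Delta\eta>0$ and a falling lower bound has $\Delta\eta<0$, so $S=X$ if $y\ge0$ and $S=V-X$ if $y\le0$. Each pivot removes $a_e$ from the set (3.2). It adds nothing to that set, because $a_q$ joins either $U\cap\Delta^+(S)$ or $L\cap\Delta^-(S)$. So every later iteration reduces $|E_q|$, which is again impossible.

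The run therefore reaches Step 4. The algorithm does not involve $\varepsilon$, so we may let $\varepsilon\to0$ in Lemma 4.1. This shows that the output is a balanced flow of value $z^*$, and it is maximum by Theorem 3.1. □

**Remark.** Although it was not needed, strict progress at each pivot [2, Lemma 4.1] also follows, provided that all upper bounds are positive for $z>0$. Suppose that a pivot gave $\pi(B')=\pi(B)$. Then $S$ would be unchanged, and the next chosen constraint would belong to $a_e$, now the only tree arc in the cut. By (3.2) it would be an upper bound if $a_e$ came from $L$, and the lower bound if $a_e$ came from $U$. The lower bound and an upper bound of $a_e$ would then both be tight at $\zeta>0$, a contradiction. Conditions (i) and (ii) for $B'$ now follow from (4.1) and the nonnegativity of the slacks of $\psi_{B'}$ at $\zeta$ for all small $\varepsilon$.

## 5. Cycling under the Printed Test

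Examples of cycling for the ordinary network simplex method are given in [4] and [5]. The example below has to obey Cui's lexicographic leaving rule as well.

**Theorem 5.1.** With the printed test in place of Step 1, SSA can cycle for a suitable choice of entering arcs. This happens on a network with 14 vertices and positive capacities, from the start proposed in [2]: $U=\emptyset$, and $T$ a directed spanning tree rooted at $s$.

**Proof:** The vertices are $s$, $t$ and the twelve *inner* vertices $r,g,h,u_i,g_i,h_i$ $(i=0,1,2)$. Number them so that $v_2=u_0$ and $v_3=u_2$. Write $uv$ for an arc from $u$ to $v$, and put $\tau=z/100$.

An arc with bound $k$ has $\alpha=0$ and $\beta=c=k$. An arc with bound $k\tau$ has $\alpha=k/100$, $\beta=0$ and $c=1000$. Every ordered pair of distinct inner vertices is joined by an *inner arc* with bound $1000$. The other arcs, with their bounds, are

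$$u_0t:5,\quad u_1t:2,\quad u_2t:2,\quad ht:3\tau,\quad gt:3\tau,\quad a^*:\min(10\tau,10),\quad rt:1000, \tag{5.1}$$

$$sg:13,\quad sh:3,\quad su_0:5\tau,\quad su_1:2\tau,\quad su_2:2\tau,\quad sr:1000. \tag{5.2}$$

Here $a^*$ is a second arc from $g$ to $t$, with $\alpha=1/10$, $\beta=0$ and $c=10$. The initial tree consists of $sg$, $u_0t$ and

$$F=\{gr,\ gu_0,\ rh,\ hu_1,\ hu_2,\ u_0g_0,\ hh_0,\ gg_1,\ gg_2,\ u_1h_1,\ u_2h_2\}.$$

It carries $z$ along the path $s,g,u_0,t$. Its other arcs carry nothing and are directed away from $t$. Since $\bar z(T)=5>0$, the structure is strongly feasible.

*Reaching the tie.* Whenever a tree arc in (5.1) or (5.2) reaches its bound, let its successor in the same list enter. This gives six pivots in (5.1) and then five in (5.2), at

$$z=5,\ 7,\ 9,\ \tfrac{900}{97},\ \tfrac{900}{94},\ \tfrac{900}{84}\qquad\text{and}\qquad z=13,\ 16,\ \tfrac{1600}{95},\ \tfrac{1600}{93},\ \tfrac{1600}{91}.$$

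No arc of $F$ intervenes. Their flows stay far below $1000$, and the last six are identically zero. The first five are nondecreasing up to $z=13$. After that they are at least $8-13\tau$, $5(1-\tau)$, $1-\tau$, $2(1-\tau)$ and $2(1-\tau)$, all positive for $z\le 1600/91$.

The tree is now $F\cup\{sr,rt\}$, and the first five arcs of $F$ carry $8,5,1,2,2$ times $1-\tau$. At $z=100$ both $sr$ and $rt$ carry $75$. Hence $\bar z(T)=z^\alpha=100$. Our Step 1 would pivot on $gr$, but the printed test moves $a^*$ to $U_c$.

*The cycle.* The nonbasic arcs now deliver a net amount $b(v)(\tau-1)$ to each inner vertex $v\ne r$, where

$$b(u_0)=5,\qquad b(u_1)=b(u_2)=2,\qquad b(g)=b(h)=-3,\qquad b(g_i)=b(h_i)=0.$$

Only inner arcs are exchanged from here on. An inner tree arc $a$ with $X=X(T,a)$ carries $\lambda_T(a)b(X)(\tau-1)$, where $b(X)=\sum_{v\in X}b(v)$. Its lower bound is falling exactly when $\lambda_T(a)b(X)<0$, and then has the key

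$$\bigl(100,\ 100\,x(T,a)/b(X)\bigr). \tag{5.3}$$

All other falling constraints become tight only beyond $z=100$. When $a$ leaves, any inner arc that crosses its cut in the opposite direction may enter.

The table gives sixteen successive pivots. Each row lists all arcs whose lower bound is falling, with $b(X)$ in parentheses.

| Pivot | Leaving arc | Other falling arcs | Entering arc |
|---|---|---|---|
| 1 | $hu_1\ (2)$ | $hu_2\ (2),\ rh\ (1),\ gu_0\ (5)$ | $u_1h$ |
| 2 | $hu_2\ (2)$ | $rh\ (1),\ gu_0\ (5)$ | $u_2h$ |
| 3 | $rh\ (1)$ | $gu_0\ (5)$ | $hr$ |
| 4 | $gu_0\ (5)$ | none | $u_0h_0$ |
| 5 | $gr\ (-3)$ | $hh_0\ (5)$ | $u_1g_1$ |
| 6 | $u_1h\ (-1)$ | $gg_1\ (-3),\ hh_0\ (5)$ | $hh_1$ |
| 7 | $u_1h_1\ (-1)$ | $gg_1\ (-3),\ hh_0\ (5)$ | $ru_1$ |
| 8 | $gg_1\ (-3)$ | $hh_0\ (5)$ | $u_2g_2$ |
| 9 | $u_2h\ (-1)$ | $gg_2\ (-3),\ ru_1\ (2),\ hh_0\ (5)$ | $hh_2$ |
| 10 | $u_2h_2\ (-1)$ | $gg_2\ (-3),\ ru_1\ (2),\ hh_0\ (5)$ | $ru_2$ |
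| 11 | $gg_2\ (-3)$ | $ru_1\ (2),\ hh_0\ (5)$ | $rg$ |
| 12 | $ru_1\ (2)$ | $ru_2\ (2),\ hh_0\ (5)$ | $u_1g$ |
| 13 | $ru_2\ (2)$ | $hh_0\ (5)$ | $u_2g$ |
| 14 | $rg\ (1)$ | $hh_0\ (5)$ | $gg_0$ |
| 15 | $u_0g_0\ (1)$ | $hh_0\ (6)$ | $gr$ |
| 16 | $hh_0\ (5)$ | none | $u_0g_0$ |

In every row the leaving arc has the least key (5.3). In rows 5–11, a negative $b(X)$ takes precedence over a positive one. Where two are negative, the set with $b(X)=-1$ contains the set with $b(X)=-3$, so its key is smaller. In the other rows, the components for $v_2=u_0$ and $v_3=u_2$ decide.

After pivots 4 and 16, the inner arcs of the tree are, respectively,

$$\{gr,\ gg_1,\ gg_2,\ hr,\ hh_0,\ u_0h_0,\ u_0g_0,\ u_1h,\ u_2h,\ u_1h_1,\ u_2h_2\},$$

$$\{hr,\ hh_1,\ hh_2,\ gr,\ gg_0,\ u_0g_0,\ u_0h_0,\ u_1g,\ u_2g,\ u_1g_1,\ u_2g_2\}.$$

These sets differ by the interchange of the letters $g$ and $h$. That interchange preserves $b$, the set of inner arcs, and all the comparisons just made. We may therefore repeat pivots 5–16 with $g$ and $h$ interchanged, and this restores the basis structure reached after pivot 4. The algorithm has entered a cycle of 24 pivots. □

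## References

[1] Charnes, A.: Optimality and degeneracy in linear programming. *Econometrica*, Vol. 20 (1952), 160–170.

[2] Cui, W.: A network simplex method for the maximum balanced flow problem. *Journal of the Operations Research Society of Japan*, Vol. 31 (1988).

[3] Cunningham, W. H.: A network simplex method. *Mathematical Programming*, Vol. 11 (1976), 105–116.

[4] Cunningham, W. H.: Theoretical properties of the network simplex method. *Mathematics of Operations Research*, Vol. 4 (1979), 196–208.

[5] Cunningham, W. H. and Klincewicz, J. G.: On cycling in the network simplex method. *Mathematical Programming*, Vol. 26 (1983), 182–189.

[6] Dantzig, G. B.: Making progress during a stall in the simplex algorithm. Technical Report SOL 88-5, Department of Operations Research, Stanford University, 1988.

[7] Dantzig, G. B., Orden, A. and Wolfe, P.: The generalized simplex method for minimizing a linear form under linear inequality restraints. *Pacific Journal of Mathematics*, Vol. 5 (1955), 183–195.

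[8] Magnanti, T. L. and Orlin, J. B.: Parametric linear programming and anti-cycling pivoting rules. *Mathematical Programming*, Vol. 41 (1988), 317–325.

[9] Minoux, M.: Flots équilibrés et flots avec sécurité. *E.D.F.-Bulletin de la Direction des Études et Recherches, Série C*, Vol. 1 (1976), 5–16.

[10] Orlin, J. B.: On the simplex algorithm for networks and generalized networks. *Mathematical Programming Study*, Vol. 24 (1985), 166–178.
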